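# Adaptive Economic Model Predictive Control: Order-Optimal Regret for Nonlinear Systems with Contractive Tubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study economic control of constrained nonlinear systems that are affine in unknown time-varying parameters and subject to bounded disturbances. The existing transient guarantee for this setting refers to a steady state of the *estimated* model, and it can hold while the true loss grows linearly. We propose a randomized tube-based model predictive control (MPC) scheme that competes with the best tube plan chosen in hindsight for the *true* system. We assume that the tube feedback is contractive, that tube sections can be linked in a bounded number of steps, and that parameters and disturbances do not react to the controller's random draws. The planning problems are solved globally, with horizons growing at most like $\sqrt T$. The constraints then always hold, and the expected regret after $T$ steps is $O(\sqrt{T(1+P_T)}+W_T)$, where $P_T$ is the parameter path length and $W_T$ the sum of the disturbance magnitudes. The scheme does not know $T$, $P_T$ or $W_T$, and it needs no persistent excitation. A scalar system shows that this rate is optimal and that deterministic controllers cannot attain it in general.

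## I. Introduction

Economic MPC plans with the operating cost of a plant, such as energy use or lost yield, while enforcing state and input constraints. When the plant drifts, its model must be updated from closed-loop data. These data describe only the region that the controller chose to visit. A model can therefore predict every measurement correctly and still be wrong about where the plant should be run. We design a scheme that follows the best operation of the true plant, and we determine the cost of doing so.

### Related Work

*Adaptive economic MPC.* The closest work is by Degner, Soloperto, Zeilinger, Lygeros and Köhler [1]. They combine the tube framework of [2] with least-mean squares (LMS) estimation and an artificial steady state $(\hat x_k^{s*},\hat u_k^{s*})$. For parameters $\theta_k$ and additive disturbances $w_k$, their Theorem 1 gives a constant $c$ with

$$
\sum_{k=0}^{T-1}\big[\ell(x_k,u_k)-\ell(\hat x_k^{s*},\hat u_k^{s*})\big]\le c+c\sqrt T\Big(\|\hat\theta_0-\theta_0\|+\Big(\sum_{k=0}^{T-1}\|w_k\|^2\Big)^{1/2}+\sum_{k=0}^{T-1}\|\theta_{k+1}-\theta_k\|^{1/2}\Big). \tag{1}
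$$

The benchmark in (1) is selected and evaluated with the estimated model. It therefore does not exclude the classical closed-loop identifiability problem [3]; see Section V. Köhler [4] has since bounded the squared tracking error of certainty-equivalent MPC linearly in disturbance energy and path length. That result concerns soft state constraints and a known output target that is feasible for every parameter.

*Learning-based control.* Guarantees relative to the true nonlinear system are known for episodic optimistic control [5] and for safe exploration [6], both with time-invariant dynamics. MPC with online identification has a dynamic regret bound of order $T^{3/4}$ in [7]. For drifting dynamics with variation $P$, the bound in [8] gives at best order $T^{3/4}P^{1/4}$ over $T$ episodes after tuning a window. These works allow stochastic noise or richer model classes, so they are not special cases of our result.

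*Non-stationary bandits.* For finitely many arms without noise, the rate $\sqrt{TP}$ is known when the variation budget $P$ is supplied [9], [10]. Our lower bounds for drift adapt the detection-delay argument from this literature [9]–[11]. Randomization is used to cope with unknown variation in [12], with corrupted observations in [13], and with time-varying linear systems in [14].

*Tools.* Our estimator is Sellke's algorithm for chasing convex functions [15]. Chasing was applied to adaptive control in [16], [17]. We probe with barycentric spanners [18], which were computed over near-optimal linear policies in [19] and combined with online regression in [20]. The idea that a planned experiment either succeeds or exposes a model error on the way appears in [21]. The horizon rule is a form of self-confident tuning [22].

### Contribution

Under contraction, connected tube sections, and parameter and disturbance sequences fixed in advance (Assumptions 1–4), we obtain the following results.

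- The expected regret against the best tube plan in hindsight is $O(\sqrt{T(1+P_T)}+W_T)$, without logarithmic factors or knowledge of $P_T$ and $W_T$ (Theorem 1). The plan may be periodic or aperiodic. The same bound holds against the true, moving optimal steady state (Corollary 1).
- If $P_T$ and $W_T$ are $o(T)$, the asymptotic average performance is almost surely no worse than these benchmarks (Corollary 2).
- For this class of systems, the rate is optimal and randomization is necessary (Theorem 2).

The main new step is Lemma 1: it suffices to test plans whose predicted cost is within a *constant* of the optimum, however long the horizon is.

As a by-product, under exactly the assumptions of [1] and for its benchmark, changing the estimator removes the factor $\sqrt T$ from (1) (Proposition 2).

*Outline.* Section II gives the setting, Section III the controller, and Section IV the guarantees. Section V contains an example and Section VI concludes. Proofs are in the Appendix.

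### Notation

The integers from $a$ to $b$ form the set $\mathbb I_{[a,b]}$. Vector norms are Euclidean and matrix norms are spectral. We set $1/\infty=0$.

## II. Problem Setup and Preliminaries

### A. Problem Setup

As in [1], the state is measured and obeys

$$
x_{k+1}=f(x_k,u_k,\theta_k)+E(x_k,u_k)d_k,\qquad f(x,u,\theta)=f_0(x,u)+G(x,u)\theta . \tag{2}
$$

The maps $f_0,G,E$ and the economic cost $\ell$ are known and continuous. The parameters $\theta_k\in\mathbb R^{n_\theta}$ and the disturbances $d_k$ are unknown. For a compact, possibly non-convex set $\mathbb Z$, we require

$$
(x_k,u_k)\in\mathbb Z\qquad\text{for all }k\ge0. \tag{3}
$$

**Assumption 1 (Parameters and disturbances).** We have $\theta_k\in\Theta$ and $d_k\in\mathbb D$ for known compact sets, with $\Theta$ convex and $0\in\mathbb D$. Both sequences are arbitrary but fixed in advance.

We define

$$
\bar w_k=\max_{(x,u)\in\mathbb Z}\|E(x,u)d_k\|,\qquad W_T=\sum_{k=0}^{T-1}\bar w_k,\qquad P_T=\sum_{k=0}^{T-1}\|\theta_{k+1}-\theta_k\|. \tag{4}
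$$

If $E$ is constant, $\bar w_k$ is the norm of the realized disturbance $w_k=E(x_k,u_k)d_k$.

### B. Robust MPC Framework

We use the tubes of [1], [2] with an auxiliary feedback $\kappa(x,z,v)$. A *section* $s=(\mathbb X_s,z_s,v_s)$ consists of a set, a nominal state $z_s\in\mathbb X_s$, and a nominal input. Put $\kappa_s(x)=\kappa(x,z_s,v_s)$. The section is *admissible* if $(x,\kappa_s(x))\in\mathbb Z$ for all $x\in\mathbb X_s$. We write $f_s(x,\theta)$, $G_s(x)$, $E_s(x)$ and $\ell_s(x)$ for the corresponding maps at $u=\kappa_s(x)$.

**Assumption 2 (Tube propagation).** For each admissible $s$, a known set $\Phi(s)$ contains $f_s(x,\theta)+E_s(x)d$ for all $x\in\mathbb X_s$, $\theta\in\Theta$ and $d\in\mathbb D$.

Write $s\to s'$ if $\Phi(s)\subseteq\mathbb X_{s'}$, and call $s$ *stationary* if $s\to s$. The designer selects a family $\mathcal S$ of admissible sections. A *plan* on a time interval is a sequence in $\mathcal S$ with $s_k\to s_{k+1}$. Applying it means setting $u_k=\kappa_{s_k}(x_k)$. A trajectory that starts in the first section then satisfies $x_k\in\mathbb X_{s_k}$, and hence (3), throughout the interval.

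**Assumption 3 (Connected sections).** Some section in $\mathcal S$ contains $x_0$. There is $M\ge1$ such that any $s,s'\in\mathcal S$ are joined by a plan $s=s_0\to\dots\to s_M=s'$, called a *link*.

Section III-B shows how to enforce this by construction.

### C. Parameter Estimation

We use the following result of Sellke [15, Thm. 1.1]. Let $q_1\in\mathbb R^{n_\theta}$, and let convex functions $g_i:\mathbb R^{n_\theta}\to[0,\infty)$ arrive one at a time. There is a deterministic rule that selects $q_{i+1}$ after seeing $g_i$ such that, for all $n$ and all sequences $(p_i)$ with $p_1=q_1$,

$$
\sum_{i=1}^n\big[g_i(q_{i+1})+\|q_{i+1}-q_i\|\big]\le(n_\theta+1)\sum_{i=1}^n\big[g_i(p_{i+1})+\|p_{i+1}-p_i\|\big]. \tag{5}
$$

Our estimator starts at $q_1\in\Theta$ and receives non-negative, convex, 1-Lipschitz losses $F_i$. It runs this rule on $g_i=F_i+\operatorname{dist}(\cdot,\Theta)$. The estimate $\hat\theta^{(i)}$ is the projection of $q_i$ onto $\Theta$, so it is available before $F_i$ arrives.

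**Proposition 1 (Estimator bound).** For all $n$ and all $\vartheta_1,\dots,\vartheta_n\in\Theta$, with $\vartheta_0=q_1$,

$$
\sum_{i=1}^n\big[F_i(\hat\theta^{(i)})+\|\hat\theta^{(i+1)}-\hat\theta^{(i)}\|\big]\le2(n_\theta+1)\sum_{i=1}^n\big[F_i(\vartheta_i)+\|\vartheta_i-\vartheta_{i-1}\|\big]. \tag{6}
$$

*Proof.* See Appendix A.

### D. Regularity Conditions

**Assumption 4 (Lipschitz cost and contraction).** There are known constants $L_\ell>0$, $c_\rho\ge1$ and $\rho\in(0,1)$ with the following properties. For each $s\in\mathcal S$, the cost $\ell_s$ is $L_\ell$-Lipschitz on $\mathbb X_s$. For each plan on $\mathbb I_{[a,b]}$ and each sequence $\vartheta_k\in\Theta$, any two solutions of $y_{k+1}=f_{s_k}(y_k,\vartheta_k)$ starting in $\mathbb X_{s_a}$ satisfy

$$
\|y_b-y_b'\|\le c_\rho\rho^{\,b-a}\|y_a-y_a'\|. \tag{7}
$$

Condition (7) is not a hypothesis of [1, Thm. 1], but the tube design in [1, App. C] satisfies it. There the sections are convex and the closed-loop Jacobian has norm at most $\rho$ in a fixed weighted norm, so the mean value inequality applies. We do not need the steady-state map or the terminal cost assumed in [1].

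Let $c_\ell,c_x,c_G,c_w>0$ bound $|\ell(x,u)-\ell(x',u')|$, $\|x-x'\|$, $\|G(x,u)\|$ and $\|E(x,u)d\|$, respectively, over $\mathbb Z$ and $\mathbb D$. Let $c_\theta>0$ bound the diameter of $\Theta$. We put

$$
K=\frac{L_\ell c_\rho}{1-\rho},\qquad B=Mc_\ell+Kc_x,\qquad c_F=c_\theta+\frac{c_w}{c_G}. \tag{8}
$$

The constants $C,C_1,C_2,\dots$ depend only on $n_\theta$, $M$ and the constants of this subsection.

## III. Proposed MPC Design

### A. MPC Design

Time is divided into blocks, and one plan is applied in each. Consider a block $\mathcal T=\mathbb I_{[t,t+N-1]}$ with current estimate $\hat\theta$.

*Near-optimal plans.* Let $\Pi$ be the set of plans $\pi=(s_k)_{k\in\mathcal T}$ with $x_t\in\mathbb X_{s_t}$. The predicted states, regressors and cost are

$$
\hat x_t^\pi=x_t,\quad \hat x_{k+1}^\pi=f_{s_k}(\hat x_k^\pi,\hat\theta),\quad G_k^\pi=G_{s_k}(\hat x_k^\pi),\quad \hat{\mathcal J}(\pi)=\sum_{k\in\mathcal T}\ell_{s_k}(\hat x_k^\pi). \tag{9}
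$$

The controller uses only plans in

$$
\Pi_B=\{\pi\in\Pi:\hat{\mathcal J}(\pi)\le\hat{\mathcal J}^*+6B\},\qquad \hat{\mathcal J}^*=\inf_{\pi\in\Pi}\hat{\mathcal J}(\pi). \tag{10}
$$

*Probing.* The controller draws $\tau$ uniformly from $\mathcal T$. By a fixed deterministic rule, it selects plans $\pi_{\tau,1},\dots,\pi_{\tau,n_\theta}\in\Pi_B$ such that

$$
\sup_{\pi\in\Pi_B}\|G_\tau^\pi\eta\|\le2\sum_{j=1}^{n_\theta}\|G_\tau^{\pi_{\tau,j}}\eta\|\qquad\text{for all }\eta\in\mathbb R^{n_\theta}. \tag{11}
$$

It then draws $\iota$ uniformly from $\mathbb I_{[1,n_\theta]}$ and applies $\pi_{\tau,\iota}$ on the whole block. Every draw uses fresh randomness.

Such plans exist by the spanner argument of [18]. Consider the bounded set $\mathcal G=\{(G_\tau^\pi)^\top y:\pi\in\Pi_B,\ \|y\|\le1\}$. Choose from $\mathcal G$ a basis of its span whose absolute determinant is at least half the supremum. By Cramer's rule, every element of $\mathcal G$ has coordinates in $[-2,2]$ in this basis. The plans that generate the basis, padded with arbitrary members of $\Pi_B$, satisfy (11). No rank condition is needed.

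*Adaptation.* After the block, the estimator receives the convex, 1-Lipschitz loss

$$
F(\theta)=\frac{1-\rho}{c_G}\sum_{k=t}^{\tau}\rho^{\,\tau-k}\,\|x_{k+1}-f(x_k,u_k,\theta)\|. \tag{12}
$$

*Horizon.* A block belongs to *epoch* $m$ if $2^m\le t+1<2^{m+1}$. A counter $S$ accumulates the losses seen in the epoch. Given an optional cap $\bar N\in\{1,2,\dots\}\cup\{\infty\}$, the horizon is

$$
N=\Big\lceil\min\big\{\bar N,\sqrt{2^m/S}\big\}\Big\rceil. \tag{13}
$$

Large prediction errors thus shorten the blocks and make probing more frequent.

### B. Offline Design

Take a stationary admissible section $s^{\mathrm h}$ and any $N_0\ge1$. Let $\mathcal S$ consist of all sections of the chosen tube parametrization that occur in some admissible chain $s^{\mathrm h}=s_0\to\dots\to s_{N_0}=s^{\mathrm h}$. Any two are linked with $M=2N_0$ by returning to $s^{\mathrm h}$, waiting, and leaving again. The initial feasibility assumed in [1] provides such an $s^{\mathrm h}$ and steers the state into it in finitely many steps. Our scheme can be started there.

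**Algorithm 1 (Randomized adaptive economic MPC).** Choose $\mathcal S$, $\bar N$ and $\hat\theta\in\Theta$, and compute (8). Set $t=0$ and repeat:

1. If this is the first block of its epoch, set $S=1$ and restart the estimator from $\hat\theta$.
2. Compute $N$ from (13).
3. Draw $\tau$, select plans satisfying (11), and draw $\iota$.
4. Apply $\pi_{\tau,\iota}$ for $N$ steps.
5. Add $F(\hat\theta)/c_F$ to $S$. Then pass $F$ to the estimator, update $\hat\theta$, and increase $t$ by $N$.

## IV. Theoretical Analysis

### A. Transient Performance

The benchmark knows all parameters and disturbances in advance. For a plan on $\mathbb I_{[0,T-1]}$ with $x_0\in\mathbb X_{s_0}$, let $\xi_k$ be the solution of (2) from $x_0$ under that plan. The regret is

$$
R_T=\sum_{k=0}^{T-1}\ell(x_k,u_k)-\mathcal J_T^*,\qquad \mathcal J_T^*=\inf_{\text{plans}}\ \sum_{k=0}^{T-1}\ell_{s_k}(\xi_k). \tag{14}
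$$

**Theorem 1 (Transient regret bound).** Under Assumptions 1–4, Algorithm 1 is feasible in every block and satisfies (3) for every outcome of its draws. There is a constant $C$ such that, for every $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,

$$
R_T\le C\Big(\sqrt{T(1+P_T)}+W_T+\frac T{\bar N}+\sqrt T\,\ln\frac1\delta\Big). \tag{15}
$$

In particular, for $\bar N=\infty$,

$$
\mathbb E[R_T]\le2C\big(\sqrt{T(1+P_T)}+W_T\big). \tag{16}
$$

*Proof.* See Appendix A.

The proof rests on two facts about a single block. Let

$$
e_k=\sup_{\pi\in\Pi_B}\|G_k^\pi(\theta_k-\hat\theta)\|,\qquad k\in\mathcal T,
$$

be the largest model error along the near-optimal predictions. The first lemma shows that these errors control the regret against *every* plan, including plans that the model regards as poor.

**Lemma 1 (Near-optimal plans suffice).** Let Assumptions 1–4 hold. Let $(s_k^\circ)$ be any plan on $\mathcal T$, and let $\xi_k$ solve (2) under this plan from any $\xi_t\in\mathbb X_{s_t^\circ}$. Whichever plan in $\Pi_B$ is applied,

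$$
\sum_{k\in\mathcal T}\big[\ell(x_k,u_k)-\ell_{s_k^\circ}(\xi_k)\big]\le12B+2K\sum_{k\in\mathcal T}(e_k+\bar w_k).
$$

The second lemma shows that one random probe reveals the average of these errors.

**Lemma 2 (Probing).** Let Assumptions 1–4 hold, and let $\mathbb E_t$ denote expectation conditional on all draws of earlier blocks. Then

$$
\sum_{k\in\mathcal T}e_k\le2n_\theta\Big(\frac{2c_\rho^2c_G}{1-\rho}\,N\,\mathbb E_t[F(\hat\theta)]+\sum_{k\in\mathcal T}\bar w_k\Big).
$$

Moreover, $F\le c_F$ on $\Theta$, and there is a random variable $\nu\in[0,1]$, known once $\tau$ is drawn and the disturbances are given, with

$$
F(\theta_t)\le c_F\nu+\sum_{k\in\mathcal T}\|\theta_{k+1}-\theta_k\|,\qquad \mathbb E_t[\nu]\le\frac1{c_Gc_FN}\sum_{k\in\mathcal T}\bar w_k .
$$

*Proofs.* See Appendix B.

Theorem 1 also covers the true optimal steady-state cost

$$
\ell^*(\theta)=\inf\{\ell_s(x):\ s\in\mathcal S\text{ stationary},\ x\in\mathbb X_s,\ x=f_s(x,\theta)\}.
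$$

**Corollary 1 (True optimal steady state).** Let Assumptions 1–4 hold, and let the set defining $\ell^*(\theta)$ be non-empty for every $\theta\in\Theta$. Then (15) and (16) hold, with a larger $C$, when $\mathcal J_T^*$ is replaced by $\sum_{k=0}^{T-1}\ell^*(\theta_k)$.

For the weaker benchmark of [1], neither probing nor contraction is needed to improve (1).

**Proposition 2 (Benchmark of [1]).** Assume only the hypotheses of [1, Thm. 1]. In [1, Alg. 1], replace LMS by the estimator of Section II-C, updated at every step with $F_k(\theta)=\|x_{k+1}-f(x_k,u_k,\theta)\|/c_G$. Recursive feasibility and (3) are preserved. For a constant $c'$ independent of $T$ and of the sequences,

$$
\sum_{k=0}^{T-1}\big[\ell(x_k,u_k)-\ell(\hat x_k^{s*},\hat u_k^{s*})\big]\le c'\Big(1+P_T+\sum_{k=0}^{T-1}\|w_k\|\Big). \tag{17}
$$

*Proofs.* See Appendix A.

### B. Asymptotic Average Performance

**Corollary 2 (Average regret).** Under Assumptions 1–4, Algorithm 1 almost surely satisfies

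$$
\limsup_{T\to\infty}\frac{R_T}T\le C\Big(\limsup_{T\to\infty}\sqrt{\frac{P_T}T}+\limsup_{T\to\infty}\frac{W_T}T+\frac1{\bar N}\Big). \tag{18}
$$

Under the conditions of Corollary 1, the same holds for its benchmark.

*Proof.* See Appendix A.

For $\bar N=\infty$, the right-hand side vanishes whenever $P_T$ and $W_T$ are $o(T)$. The asymptotic corollaries in [1] assume finite path length and finite disturbance energy.

### C. Lower Bounds

Consider an on/off unit with unknown running cost:

$$
x_{k+1}=(\theta_k+d_k)u_k,\quad x_0=0,\quad \ell(x,u)=x,\quad \mathbb Z=[-3,3]\times\{0,1\}, \tag{19}
$$

with $\Theta=[-1,1]$ and $\mathbb D=[-2,2]$. Take $\kappa=v$, $\Phi=[-3,3]$ and the two sections $([-3,3],0,v)$, $v\in\{0,1\}$. Assumptions 2–4 hold with $M=1$.

**Theorem 2 (Lower bounds).** Consider (19), $T\ge2$, and any causal, possibly randomized controller. Let $r$ be its expected regret for $\theta_k\equiv1$, $d_k\equiv0$. Each claim below holds for some sequences satisfying Assumption 1.

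- **(a)** Given $P\ge4$ and $W\ge0$, which the controller may know, we have $P_T\le P$, $W_T\le W$ and $\mathbb E[R_T]\ge c_0\min\{T,\sqrt{TP}+W\}$. Here $c_0>0$ is an absolute constant.
- **(b)** If $r\le(T-1)/8$, we have $P_T\le2$, $W_T=0$ and $\mathbb E[R_T]\ge\dfrac{T-1}{256(1+r)}$.
- **(c)** If the controller is deterministic, we have $P_T=0$, $W_T=2r$ and $R_T=T-1$.

*Proof.* See Appendix A.

Part (a) matches (16). By (b), any controller that satisfies (16) on this system has $r=\Omega(\sqrt T)$, even if its initial estimate is exact. By (c), a deterministic controller satisfying (16) would give $T-1=O(\sqrt T)$, which is impossible.

### D. Discussion

*a) Performance bounds.* The main gain over (1) is the benchmark, which is evaluated on the true plant and need not be a steady state. This matters for plants that are best operated dynamically, such as the reactor in [1]. For constant $E$, the disturbance term also improves: by Cauchy–Schwarz, $W_T$ is at most the corresponding term in (1). The drift term $\sqrt{TP_T}$ is at most the one in (1), although it already occurs as an intermediate estimate in the proof in [1].

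*b) Assumptions.* Contraction cannot simply be omitted. Take $x_{k+1}=x_k+(1-|x_k|)\theta u_k$ with $x_0=0$, $u_k\in\{-1,1\}$, $\Theta=[-1,1]$ and $\ell=x$. Assumptions 1–3 hold with sections $\mathbb X_s=[-1,1]$. For $\theta=\pm1$, the state remains at $\theta u_0$ from time 1 on. Every controller therefore has $\mathbb E[R_T]\ge T-1$ for one of the two signs.

*c) Limitations.* The benchmark uses the same family $\mathcal S$ as the controller, so the conservatism of the tubes is not counted as regret. The constant $C$ is polynomial in $n_\theta$ and $M$, and we do not claim that this dependence is optimal. The problems (10) and (11) are generally non-convex, and we make no claim about running time.

## V. Example

We compare the two schemes analytically on (19) with $\theta_k\equiv-1$, $d_k\equiv0$ and an initial estimate $\hat\theta_0>0$. The unit is profitable but is believed not to be.

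The hypotheses of [1, Thm. 1] hold with nominal parameter $0$, steady-state map $h(v,\theta)=\theta v$ and terminal cost $\ell_{\mathrm f}=x$. For any horizon $N$ and weight $\beta>0$, the objective in [1] equals

$$
x_k+\hat\theta_k\Big(\sum_{j=0}^{N-1}v_{j|k}+\beta v_k^{s}\Big).
$$

Its minimizer keeps the unit off. The regressor is then zero and the estimate never changes. The left-hand side of (1) is zero, while $R_T=T-1$. Algorithm 1 with $\bar N=\infty$ has $\mathbb E[R_T]=O(\sqrt T)$ from the same initial estimate.

## VI. Conclusion

With contractive, connected tubes and sequences fixed in advance, adaptive economic MPC can compete with the best tube plan for the true system while always satisfying the constraints. One random probe per block, chosen among near-optimal plans, gives the optimal order $\sqrt{T(1+P_T)}+W_T$. We leave open whether this rate is attainable against the true steady-state benchmark when contraction is replaced by the terminal-cost condition of [1].

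## Appendix

The proofs use a perturbation estimate (Lemma 3) and a standard tail bound (Lemma 4), both proved in Appendix B.

### A. Proofs of the Main Results

**1) Proof of Proposition 1.** Since $F_i$ is 1-Lipschitz,

$$
F_i(\hat\theta^{(i)})\le F_i(q_{i+1})+\|q_{i+1}-q_i\|+\operatorname{dist}(q_i,\Theta).
$$

The projection is non-expansive and $\operatorname{dist}(q_1,\Theta)=0$. Hence the left-hand side of (6) is at most twice that of (5). Take $p_{i+1}=\vartheta_i$. ∎

**2) Proof of Theorem 1.**

*Feasibility.* By Assumption 3, every section has a successor in $\mathcal S$. If $x_t$ lies in a section, then $\Pi$ and $\Pi_B$ are non-empty. The applied plan ensures (3) on the block, and $x_{t+N}$ lies in every successor of its last section. Induction from $x_0$ proves the first claim.

*Reduction to epochs.* Fix $T$ and a benchmark plan. Call a block *complete* if it lies in $\mathbb I_{[0,T-1]}$. At most one other block meets this interval. Its length is at most $2\sqrt T$, so it contributes at most $2c_\ell\sqrt T$.

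Fix an epoch $m\le\bar m:=\lfloor\log_2T\rfloor$ and put $H=2^m$. Number its complete blocks $i=1,\dots,n$, with data $t_i,N_i,F_i,\hat\theta^{(i)},\nu_i$. Let $W^{(m)}$ be the sum of $\bar w_k$ over these blocks, and let $R^{(m)}$ be the cost difference to the benchmark plan on them. Define

$$
\varepsilon_i=\frac{F_i(\hat\theta^{(i)})}{c_F}\in[0,1],\quad S_i=1+\sum_{j<i}\varepsilon_j,\quad X=\sqrt{HS_{n+1}},\quad \gamma=\frac1{\bar N}+\frac XH .
$$

Lemmas 1 and 2 give, for every outcome,

$$
R^{(m)}\le C_1\Big(n+\sum_{i=1}^nN_i\,\mathbb E_{t_i}[\varepsilon_i]+W^{(m)}\Big). \tag{20}
$$

*The horizon rule.* At most $H$ blocks start in the epoch, so $S_i\le i\le H$ for $i\le n$. Then (13) implies

$$
1/\gamma\le N_i\le2\sqrt{H/S_i}.
$$

Also $N_i\le\lceil\sqrt H\rceil\le H$, so $\sum_iN_i\le2H$. Since $S_{i+1}\le2S_i$, we have $\varepsilon_i/\sqrt{S_i}\le3(\sqrt{S_{i+1}}-\sqrt{S_i})$. Consequently,

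$$
n\le2H\gamma=2\Big(\frac H{\bar N}+X\Big),\qquad \sum_{i=1}^nN_i\varepsilon_i\le6X. \tag{21}
$$

*Concentration.* The length of a block, its epoch, and whether it is complete are all determined before its draws. Apply Lemma 4 to the first $T$ blocks of the run. Use the variables $N_i\varepsilon_i/(2\sqrt H)$ and $\nu_i$ for complete blocks of epoch $m$, and zero for all other blocks. By (21) and Lemma 2, with probability at least $1-2e^{-\lambda}$,

$$
\sum_{i=1}^nN_i\,\mathbb E_{t_i}[\varepsilon_i]\le12X+4\sqrt H\lambda,\qquad \sum_{i=1}^n\nu_i\le\frac{2\gamma W^{(m)}}{c_Gc_F}+\lambda. \tag{22}
$$

This event does not depend on the benchmark plan.

*Combination with the estimator.* Proposition 1 with $\vartheta_i=\theta_{t_i}$ and Lemma 2 give

$$
c_F(S_{n+1}-1)\le2(n_\theta+1)\Big(c_\theta+2P_T+c_F\sum_{i=1}^n\nu_i\Big).
$$

On the event (22), it follows that $S_{n+1}\le C_2(1+P_T+\lambda+\gamma W^{(m)})$. Multiplying by $H$,

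$$
X^2\le C_2\Big(H(1+P_T+\lambda)+W^{(m)}\frac H{\bar N}\Big)+C_2W^{(m)}X.
$$

For $a,b\ge0$, the inequality $X^2\le a+bX$ implies $X\le\sqrt a+b$. We also have $\sqrt\lambda\le1+\lambda$ and $\sqrt{W^{(m)}H/\bar N}\le W^{(m)}+H/\bar N$. Inserting the resulting bound on $X$ into (20)–(22) gives

$$
R^{(m)}\le C_3\Big(\sqrt{H(1+P_T)}+\sqrt H\lambda+W^{(m)}+\frac H{\bar N}\Big).
$$

*Summation.* In epoch $m$, choose $\lambda_m=\ln(4/\delta)+(\bar m-m)\ln2$. The failure probabilities sum to at most $\delta$. Furthermore,

$$
\sum_m2^m\le2T,\qquad \sum_mW^{(m)}\le W_T,\qquad \sum_m2^{m/2}\le4\sqrt T,
$$

and $\sum_m2^{m/2}\lambda_m$ is at most an absolute constant times $\sqrt T(1+\ln(1/\delta))$. Taking the supremum over benchmark plans proves (15). Integrating this tail bound shows that its last term contributes at most $C\sqrt T$ to the mean, which gives (16). ∎

**3) Proof of Corollary 1.** It suffices to show

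$$
\mathcal J_T^*\le\sum_{k=0}^{T-1}\ell^*(\theta_k)+C_4\big(\sqrt{T(1+P_T)}+W_T\big).
$$

Put $L=\lceil\sqrt{T/(1+P_T)}\rceil$. Split $\mathbb I_{[0,T-1]}$ into at most $2\sqrt{T(1+P_T)}$ intervals of length at most $L$. In each interval $I$, let $k_I$ minimize $\ell^*(\theta_k)$. Choose a stationary $s_I$ and $x_I\in\mathbb X_{s_I}$ with

$$
x_I=f_{s_I}(x_I,\theta_{k_I}),\qquad \ell_{s_I}(x_I)\le\ell^*(\theta_{k_I})+1/L.
$$

Consider a plan that starts in a section containing $x_0$, begins each interval with a link to $s_I$, and then stays there. The link is cut off if the interval is too short.

Let $P_I$ be the path length inside $I$. Relative to the true parameters, the defects of the constant sequence $x_I$, in the sense of Lemma 3, sum to at most $c_G(L-1)P_I$. By that lemma, the true cost on $I$ is at most

$$
\sum_{k\in I}\ell^*(\theta_k)+1+B+K\Big(c_G(L-1)P_I+\sum_{k\in I}\bar w_k\Big).
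$$

Sum over $I$ and use $(L-1)P_T\le\sqrt{T(1+P_T)}$. ∎

**4) Proof of Proposition 2.** We follow the value-function argument of [1]. Put $r_k=\|x_{k+1}-f(x_k,u_k,\hat\theta_k)\|$ and $\Delta_k=\|\hat\theta_{k+1}-\hat\theta_k\|$. The candidate at time $k+1$ shifts the tube and the nominal trajectory and keeps the steady input $v^s$. Its feasibility uses no property of the estimator other than $\hat\theta_{k+1}\in\Theta$.

Extend the previous prediction by one step of the terminal feedback and shift it. The candidate prediction starts at distance $r_k$ from this sequence and uses the same feedback laws. Since the dynamics are Lipschitz and the horizon is fixed, the two stay within a constant times $r_k+\Delta_k$. The artificial steady state $h(v^s,\hat\theta)$ moves by at most a constant times $\Delta_k$.

All costs are Lipschitz. The terminal decrease condition in [1, Assumption 5] therefore gives, for the optimal values $V_k$ and a constant $c''$,

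$$
V_{k+1}-V_k\le-\ell(x_k,u_k)+\ell(\hat x_k^{s*},\hat u_k^{s*})+c''(r_k+\Delta_k).
$$

The $V_k$ are uniformly bounded. Sum over $k$ and apply Proposition 1 with the true parameters, for which $F_k(\theta_k)=\|w_k\|/c_G$. ∎

**5) Proof of Corollary 2.** Use (15) with $\delta=T^{-2}$ for $T\ge2$. By the Borel–Cantelli lemma, almost surely it holds for all large $T$. Divide by $T$. ∎

**6) Proof of Theorem 2.** Put $n=T-1$. For (19), $\bar w_k=|d_k|$ and

$$
R_T=\sum_{k=0}^{n-1}\big[(\theta_k+d_k)u_k-\min\{\theta_k+d_k,0\}\big],
$$

where every term is non-negative. In (a) and (b), we draw the sequences independently of the controller. A lower bound on the average then holds for some fixed realization.

*(a)* First let $d_k\equiv0$. Take $q=\min\{\lfloor P/4\rfloor,n\}$ consecutive segments of length $L=\lfloor n/q\rfloor$. In each, draw $j$ independently and uniformly from $\mathbb I_{[0,L]}$. Set $\theta_k=1$ on the first $j$ steps and $\theta_k=-1$ on the rest. Keep $\theta_k$ constant after the last segment. Then $P_T\le4q-2\le P$.

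Condition on the controller's randomness and on the earlier segments. Number the steps of the current segment from zero and put $L'=\lceil L/2\rceil$. Let $A\subseteq\mathbb I_{[0,L'-1]}$ be the steps at which the controller would switch on if $\theta_k=1$ throughout the segment, and let $a=|A|$.

If $j\ge L'$, which has probability at least $1/2$, the regret on the segment is at least $a$. If $j<L'$, the change stays invisible until the next step in $A$. The controller loses one unit per step until then, or until step $L'$. The $L'-a$ steps outside $A$ form at most $a+1$ runs. Summed over $j$, a run of length $g$ contributes $g(g+1)/2$. By Cauchy–Schwarz, the mean regret on the segment is at least

$$
\frac a2+\frac{(L'-a)^2}{2(a+1)(L+1)}. \tag{23}
$$

If $a\ge\sqrt L/4$, the first term is at least $\sqrt L/8$. Otherwise $L'-a\ge L/4$ and $a+1\le5\sqrt L/4$, so the second is at least $\sqrt L/80$. Since $L\ge n/(2q)$ and $q\ge\min\{P/8,n\}$, the total is at least $\min\{\sqrt{nP},n\}/320$.

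Next let $\theta_k\equiv0$. Let $d_k$ be independent uniform signs on the first $\min\{\lfloor W\rfloor,n\}$ steps and zero afterwards. Each of these steps has mean regret $1/2$. Taking the larger of the two bounds proves (a), since $n\ge T/2$ and $\sqrt{nP}\ge2$.

*(b)* Use a single segment with $L=n$. Then $\mathbb E[a]\le r$, so $a\le2r\le n/4$ with probability at least $1/2$. On that event, the second term of (23) is at least $n/(64(2r+1))$.

*(c)* Let $A$ be the set of steps $k<n$ at which the controller switches on when $\theta_k\equiv1$ and $d_k\equiv0$. Then $|A|=r$. Now take $\theta_k\equiv-1$, with $d_k=2$ on $A$ and $d_k=0$ elsewhere. By induction, the states and inputs are unchanged. Each of the $n$ steps now has regret one, and $W_T=2r$. ∎

### B. Auxiliary Lemmas

**Lemma 3 (Perturbation).** Let Assumptions 1, 2 and 4 hold. Fix a plan on $\mathbb I_{[a,b]}$ and parameters $\vartheta_k\in\Theta$. The *defect* at time $j$ of a sequence $y_k\in\mathbb X_{s_k}$ is $\|y_{j+1}-f_{s_j}(y_j,\vartheta_j)\|$. Let $y,y'$ be two such sequences, and let $\alpha_j$ be the sum of their defects. Then

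$$
\|y_k-y_k'\|\le c_\rho\rho^{\,k-a}\|y_a-y_a'\|+c_\rho\sum_{j=a}^{k-1}\rho^{\,k-1-j}\alpha_j, \tag{24}
$$

$$
\sum_{k=a}^b|\ell_{s_k}(y_k)-\ell_{s_k}(y_k')|\le K\Big(c_x+\sum_{j=a}^{b-1}\alpha_j\Big). \tag{25}
$$

*Proof.* Let $\varphi_{k,j}$ be the undisturbed flow from time $j$ to time $k$. It maps $\mathbb X_{s_j}$ into $\mathbb X_{s_k}$ because $0\in\mathbb D$. We have

$$
y_k-\varphi_{k,a}(y_a)=\sum_{j=a}^{k-1}\big[\varphi_{k,j+1}(y_{j+1})-\varphi_{k,j+1}(f_{s_j}(y_j,\vartheta_j))\big],
$$

and likewise for $y'$. Apply (7) to each term and to $\varphi_{k,a}(y_a)-\varphi_{k,a}(y_a')$ to obtain (24). Multiplying by $L_\ell$ and summing over $k$ gives (25). ∎

**Proof of Lemma 1.** Put $\sigma_k=e_k+\bar w_k$. Relative to the true parameters, the prediction along any plan in $\Pi_B$ has defect at most $e_k$. A solution of (2) has defect at most $\bar w_k$. Thus (10) and (25) give

$$
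\sum_{k\in\mathcal T}\ell(x_k,u_k)\le\hat{\mathcal J}^*+7B+K\sum_{k\in\mathcal T}\sigma_k. \tag{26}
$$

It remains to bound the cost of $\pi^\circ=(s_k^\circ)$ from below. Choose $\hat\pi\in\Pi$ with $\hat{\mathcal J}(\hat\pi)\le\hat{\mathcal J}^*+B$, and let $\hat\ell_k$ be its predicted stage costs. Let $\ell_k^\circ=\ell_{s_k^\circ}(\xi_k)$. Let $\tilde\ell_k$ be the stage costs that the model $\hat\theta$ predicts along $\pi^\circ$ from $\xi_t$. For an interval $I$, put

$$
D(I)=\sum_{k\in I}(\tilde\ell_k-\hat\ell_k).
$$

Partition $\mathcal T$ from left to right, closing an interval as soon as $D(I)\ge2B$. Every interval has $D(I)\le2B+c_\ell\le3B$, and all but possibly the last have $D(I)\ge2B$. We claim that every interval satisfies

$$
D(I)\ge-3B,\qquad \sum_{k\in I}(\ell_k^\circ-\hat\ell_k)\ge D(I)-2B-K\sum_{k\in I}\sigma_k. \tag{27}
$$

If $|I|\le2M$, both inequalities follow from $2Mc_\ell\le2B$.

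Otherwise write $I=\mathbb I_{[a,b]}$ and $I'=\mathbb I_{[a+M,b-M]}$. Let $\pi^I$ agree with $\hat\pi$ for $k\le a$ and $k\ge b$, agree with $\pi^\circ$ on $I'$, and use two links in between. Then $\pi^I\in\Pi$. Denote its predicted stage costs by $\ell_k^I$. They equal $\hat\ell_k$ for $k<a$. Inequality (25), with parameter $\hat\theta$ and zero defects, gives

$$
\sum_{k\in I'}|\ell_k^I-\tilde\ell_k|\le Kc_x,\qquad \sum_{k\in\mathcal T,\,k>b}|\ell_k^I-\hat\ell_k|\le Kc_x. \tag{28}
$$

Since $I\setminus I'$ has $2M$ elements,

$$
\hat{\mathcal J}^*\le\hat{\mathcal J}(\pi^I)\le\hat{\mathcal J}(\hat\pi)+D(I)+2B\le\hat{\mathcal J}^*+3B+D(I).
$$

This proves $D(I)\ge-3B$. Because $D(I)\le3B$, it also proves $\pi^I\in\Pi_B$. We may therefore apply (25) with the true parameters to get

$$
\sum_{k\in I'}|\ell_k^\circ-\ell_k^I|\le Kc_x+K\sum_{k\in I}\sigma_k.
$$

Together with (28) and the bound $c_\ell$ on each step of $I\setminus I'$, this gives $\sum_{k\in I}|\ell_k^\circ-\tilde\ell_k|\le2B+K\sum_{k\in I}\sigma_k$. Hence (27) holds.

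Now sum (27) over the partition. The quantity $D(I)-2B$ is non-negative on all intervals but the last, where it is at least $-5B$. Thus

$$
\sum_{k\in\mathcal T}\ell_k^\circ\ge\hat{\mathcal J}^*-5B-K\sum_{k\in\mathcal T}\sigma_k.
$$

Subtracting this from (26) completes the proof. ∎

**Proof of Lemma 2.** Fix an outcome $(\tau,\iota)$. Let $\pi=(s_k)$ be the applied plan and put $r_k=\|x_{k+1}-f(x_k,u_k,\hat\theta)\|$. By (24) with parameter $\hat\theta$,

$$
\|x_\tau-\hat x_\tau^\pi\|\le c_\rho\sum_{k=t}^{\tau-1}\rho^{\,\tau-1-k}r_k.
$$

By (7) for one step, the map

$$
x\mapsto G_{s_\tau}(x)(\theta_\tau-\hat\theta)=f_{s_\tau}(x,\theta_\tau)-f_{s_\tau}(x,\hat\theta)
$$

is $2c_\rho\rho$-Lipschitz on $\mathbb X_{s_\tau}$. Its norm at $x_\tau$ is at most $r_\tau+\bar w_\tau$. Therefore

$$
\|G_\tau^\pi(\theta_\tau-\hat\theta)\|\le2c_\rho^2\sum_{k=t}^{\tau}\rho^{\,\tau-k}r_k+\bar w_\tau=\frac{2c_\rho^2c_G}{1-\rho}F(\hat\theta)+\bar w_\tau .
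$$

By Assumption 1, the parameter and disturbance sequences are the same for all outcomes. By (11), the average of the left-hand side over $\iota$ is at least $e_\tau/(2n_\theta)$. Summing over the $N$ values of $\tau$ proves the first claim.

For the remaining claims, note that

$$
\|x_{k+1}-f(x_k,u_k,\theta)\|\le\bar w_k+c_G\|\theta_k-\theta\|.
$$

The weights $(1-\rho)\rho^{\,\tau-k}$ sum to at most one over $k\le\tau$. This gives $F\le c_F$ on $\Theta$, and it gives the bound on $F(\theta_t)$ with

$$
\nu=\frac{1-\rho}{c_Gc_F}\sum_{k=t}^\tau\rho^{\,\tau-k}\bar w_k\in[0,1].
$$

The weights also sum to at most one over $\tau\ge k$, which gives the bound on $\mathbb E_t[\nu]$. ∎

**Lemma 4 (Tail bounds).** Let $Y_1,\dots,Y_T\in[0,1]$ be adapted to a filtration, with conditional means $\mu_i$ given the past. For $\lambda>0$, each of the inequalities

$$
\sum_iY_i\le2\sum_i\mu_i+\lambda,\qquad \sum_i\mu_i\le2\sum_iY_i+2\lambda
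$$

fails with probability at most $e^{-\lambda}$.

*Proof.* On $[0,1]$, we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. By successive conditioning, $\exp\sum_i(Y_i-2\mu_i)$ and $\exp\sum_i(\mu_i/2-Y_i)$ have mean at most one. Apply Markov's inequality. ∎
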